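\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{cite}
\usepackage[margin=2.6cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{A Short Proof of the Convexity Criterion for Optimal Impulse Dividends under Exponential Parisian Ruin in a Refracted L\'evy Risk Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider dividend payments with a fixed transaction cost in a refracted spectrally negative L\'evy model with exponential Parisian delays and a lower bankruptcy barrier. Gao, Lv and He showed that a best two-level strategy is optimal among all admissible strategies if the associated scale function is sufficiently smooth and its derivative is non-decreasing beyond the upper level. We give a short proof that uses neither the infinitesimal generator nor stochastic calculus. At every point, the value of the strategy is touched from above by a positive multiple of the scale function plus a non-negative constant. It is therefore superharmonic, and optimality follows by summing over the payment times. The proof needs only convexity of the scale function beyond the upper level, and it treats bounded and unbounded variation together. Without convexity, a best two-level strategy is still optimal for every initial surplus up to its upper level. An example shows that it need not be optimal above that level.

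\medskip
\noindent\textbf{Keywords:} Refracted L\'evy process; Impulse control; Parisian ruin; Scale function; Superharmonic function.

\noindent\textbf{MR(2010) Subject Classification:} 60G40, 60G51, 93E20
\end{abstract}

\section{Introduction}

Spectrally negative L\'evy processes (SNLPs) are a standard model for the surplus of an insurance company. If a fixed rate is deducted whenever the surplus lies above a given level, one obtains a refracted L\'evy process. Kyprianou and Loeffen \cite{KL} constructed this process and solved its exit problems.

Under Parisian ruin, introduced into risk theory by Dassios and Wu \cite{DW}, a company survives a period of negative surplus if the period is short enough. Landriault, Renaud and Zhou \cite{LRZ11,LRZ14} studied random delays and related exponential delays to occupation times. Czarna and Renaud \cite{CR} and Frostig and Keren-Pinhasik \cite{FK} added a lower barrier at which bankruptcy is immediate.

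The optimal dividend problem goes back to de Finetti \cite{dF}. When each payment carries a fixed cost, the natural candidate is a two-level strategy, which lowers the surplus to $c_1$ each time it passes $c_2$. For an SNLP with classical ruin, Loeffen \cite{L09} proved that a best such strategy is optimal if the scale function is sufficiently smooth and its derivative is non-decreasing beyond $c_2$. For other notions of ruin, see Czarna and Kaszubowski \cite{CK}, Renaud \cite{R24} and Mata \cite{M25}. Gao, Lv and He \cite[Theorem 4.6]{GLH} established the criterion for a refracted process with exponential delays and a bankruptcy barrier. That is the theorem we prove here.

The proofs of this criterion that we know for processes with jumps pass through an inequality for the generator. In \cite{GLH} this requires regularity of the scale function, first-order conditions for $(c_1,c_2)$, the Bouleau--Yor and Meyer--It\^o formulas, a local time argument, and the generator comparison of Loeffen \cite[Theorem 2]{L08}. Avram, Palmowski and Pistorius \cite{APP} weaken the regularity requirements for SNLPs by working with supermartingales, but they still use the generator and It\^o's formula in the payment region.

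Our proof uses none of these tools. The exit identity shows at once that the scale function $\vartheta$ is superharmonic. Convexity makes the value of a best two-level strategy a pointwise minimum of functions $\lambda\vartheta+k$ with $\lambda,k\geq0$, so this value is superharmonic too. We quote only basic facts about scale functions and the uncontrolled process without Parisian delays, all stated in Section \ref{sec2}. No result of \cite{GLH} is used.

Several ingredients have a history. The multiple of $\vartheta$ that we use is Loeffen's comparison function from \cite{L08}. The simplification is to turn it into a global majorant and take expectations, instead of comparing generators at a point. For diffusions, the link between superharmonic functions and concavity is classical; see Dayanik and Karatzas \cite{DK}, and Egami \cite{E} for impulse control. Our verification lemma is the argument of Christensen \cite[Proposition 2.2]{C}. The integral equation behind our exit identity is of the kind used by Li and Palmowski \cite{LP} and, for refracted processes, by Li and Zhou \cite{LZ}.

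We now describe the model. Let $X$ be an SNLP with non-monotone paths, relative to a filtration $(\mathcal F_t)$ satisfying the usual conditions, with $X_0=x$ under $P_x$. Fix $b,\delta,q,m\geq0$ and $l,\beta>0$. If $X$ has bounded variation, assume that $\delta$ is smaller than its drift. The refracted process $R$ solves
\begin{equation}\label{R}
R_t=X_t-\delta\int_0^t\ind{R_s\geq b}\dd s .
\end{equation}

A strategy $\pi$ consists of stopping times $\theta_n\in[0,\infty]$, $n\geq1$, which increase strictly while finite and tend to infinity, and of $\mathcal F_{\theta_n}$-measurable payments $d_n$. The controlled surplus solves
\[
U^\pi_t=X_t-\delta\int_0^t\ind{U^\pi_s\geq b}\dd s-\sum_{n\geq1}d_n\ind{\theta_n\leq t}.
\]
The strategy is admissible, written $\pi\in\Pi$, if $d_n>\beta$ and $U^\pi_{\theta_n}\geq0$ whenever $\theta_n<\infty$. Thus a payment made at the time of a claim must be covered by the surplus left after the claim, as in the proof of \cite[Lemma 3.7]{GLH}.

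Each excursion of $U^\pi$ below zero receives an exponential clock of rate $m$. The clocks are independent of each other and of $\mathcal F_\infty$, and they never ring if $m=0$. Let $\tau_p^\pi$ be the first time that an excursion outlasts its clock, and let $k^\pi_{-l}=\inf\{t\geq0:U^\pi_t<-l\}$. Ruin occurs at $T^\pi=\tau_p^\pi\wedge k^\pi_{-l}$. For $x\geq-l$, put
\begin{equation}\label{problem}
V_\pi(x)=E_x\Big[\sum_{n:\ \theta_n<\infty,\ \theta_n\leq T^\pi}e^{-q\theta_n}(d_n-\beta)\Big],
\qquad V_*(x)=\sup_{\pi\in\Pi}V_\pi(x).
\end{equation}
A strategy $\pi\in\Pi$ is optimal if $V_\pi=V_*$ on $[-l,\infty)$.

Discounting and ruin can be combined in the single weight
\[
Z^\pi_t=\exp\Big(-qt-m\int_0^t\ind{U^\pi_s<0}\dd s\Big)\ind{t<k^\pi_{-l}},\qquad Z^\pi_\infty=0 .
\]
We write $Z$ for the weight of the uncontrolled process $R$. Any product with a vanishing weight is taken to be zero. The following reformulation is well known (see \cite{LRZ11,GLH}); Appendix \ref{A1} recalls the proof.

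\begin{proposition}\label{weight}
For $\pi\in\Pi$ and $x\geq-l$, we have $V_\pi(x)=\sum_{n\geq1}E_x[Z^\pi_{\theta_n}(d_n-\beta)]$.
\end{proposition}

Section \ref{sec2} lists the known facts that we use. Section \ref{sec3} contains the exit identity and the verification lemma, and Section \ref{sec4} proves the theorem. The two examples of Section \ref{sec5} are not needed for the proof.

\section{Preliminaries}\label{sec2}

\subsection{Scale functions}

Let $\psi(\lambda)=\log E_0[e^{\lambda X_1}]$. The scale function $W^{(q)}$ vanishes on $(-\infty,0)$. On $[0,\infty)$ it is non-negative, continuous and strictly increasing, with Laplace transform $1/(\psi(\lambda)-q)$ for large $\lambda$; see \cite[Chapter 8]{K}. Comparing Laplace transforms gives
\begin{equation}\label{conv}
W^{(q+m)}(x)=W^{(q)}(x)+m\int_0^xW^{(q)}(x-y)W^{(q+m)}(y)\dd y,\qquad x\geq0 .
\end{equation}
Let $\mathbb W^{(q)}$ be the scale function of $X_t-\delta t$. For $x\geq-l$ and $-l\leq y\leq0$, define
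\begin{align}
w(x;y)&=W^{(q)}(x-y)+\delta\ind{x\geq b}\int_b^x\mathbb W^{(q)}(x-z)W^{(q)\prime}(z-y)\dd z,\label{w}\\
\vartheta(x)&=w(x;-l)+m\int_{-l}^0w(x;y)W^{(q+m)}(y+l)\dd y.\label{theta}
\end{align}
The derivative in \eqref{w} exists almost everywhere. The function $\vartheta$ is the Parisian refracted scale function, denoted by $\vartheta^{(q+m,q)}(\cdot,-l)$ in \cite{GLH}.

The second term of \eqref{w} is continuous and non-decreasing in $x$, and it lies between $0$ and $\delta\mathbb W^{(q)}(x-b)W^{(q)}(x+l)$. Hence $\vartheta$ is non-negative, continuous and strictly increasing on $[-l,\infty)$.

\subsection{Fluctuation identities}

Equation \eqref{R} has a pathwise unique strong solution, which is a strong Markov process without positive jumps \cite[Theorem 1 and Remark 3]{KL}.\footnote{The equation in \cite{KL} has $R_s>b$ in place of $R_s\geq b$. Its solution spends no Lebesgue time at $b$, so it also solves \eqref{R}. For either equation, uniqueness holds because the squared difference of two solutions is non-increasing.} Put
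\[
k_c^+=\inf\{t\geq0:R_t>c\},\qquad k_{-l}^-=\inf\{t\geq0:R_t<-l\}.
\]
For $c>b$, $-l\leq x\leq c$ and bounded measurable $g$,
\begin{equation}\label{exit0}
E_x\big[e^{-qk_c^+}\ind{k_c^+<k_{-l}^-}\big]=\frac{w(x;-l)}{w(c;-l)}
\end{equation}
and
\begin{multline}\label{resolvent}
E_x\Big[\int_0^{k_c^+\wedge k_{-l}^-}e^{-qt}\ind{R_t<0}\,g(R_t)\dd t\Big]\\
=\int_{-l}^0\Big(\frac{w(x;-l)}{w(c;-l)}\,w(c;y)-w(x;y)\Big)g(y)\dd y .
\end{multline}
These are Theorems 4(i) and 6(i) of \cite{KL} (see also Remark 8 there), applied to $R+l$, which is refracted at $b+l>0$. For $\delta=0$ they are Theorems 8.1 and 8.7 of \cite{K}.

\section{Conditions for optimality}\label{sec3}

\subsection{Exit problem}

The next identity is \cite[Proposition 3.1]{GLH}. In Appendix \ref{A2} we derive it directly from \eqref{exit0} and \eqref{resolvent}.

\begin{proposition}\label{exit}
For $c\geq0$ and $-l\leq x\leq c$, we have $E_x[Z_{k_c^+}]=\vartheta(x)/\vartheta(c)$.
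\end{proposition}

Call a continuous function $g:[-l,\infty)\to[0,\infty)$ \emph{superharmonic} if
\[
E_x[Z_t\,g(R_t)]\leq g(x)\qquad\text{for all }x\geq-l\text{ and }t\geq0 .
\]

\begin{lemma}\label{super}
The function $\vartheta$ is superharmonic.
\end{lemma}

\begin{proof}
For $c>x\vee0$, Proposition \ref{exit} and the Markov property at time $t$ give
\[
\vartheta(x)\geq\vartheta(c)\,E_x\big[Z_{k_c^+}\ind{t<k_c^+}\big]=E_x\big[Z_t\,\vartheta(R_t)\ind{t<k_c^+}\big].
\]
Let $c\uparrow\infty$ and use monotone convergence.
\end{proof}

\subsection{An upper bound for the value function}

\begin{lemma}[Verification lemma]\label{verify}
If $g$ is superharmonic and
\begin{equation}\label{pay}
g(x)-g(y)\geq x-y-\beta\qquad\text{for all }x\geq y\geq0,
\end{equation}
then $V_*\leq g$ on $[-l,\infty)$.
\end{lemma}

\begin{proof}
Fix $x\geq-l$ and $\pi\in\Pi$. Put $a_0=g(x)$ and $a_n=E_x[Z^\pi_{\theta_n}g(U^\pi_{\theta_n})]\geq0$ for $n\geq1$. We show by induction on $n\geq0$ that
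\begin{equation}\label{step}
a_{n+1}+E_x\big[Z^\pi_{\theta_{n+1}}(d_{n+1}-\beta)\big]\leq a_n<\infty .
\end{equation}
Summing over $n$ and using Proposition \ref{weight} then gives $V_\pi(x)\leq g(x)$.

For $n=0$, set $\theta_0=0$, $\tilde R=R$ and $M_t=Z_t\,g(R_t)$. For $n\geq1$, let $\tilde R$ be the refracted process started at $U^\pi_{\theta_n}$ and driven by the increments of $X$ after $\theta_n$. Let $\tilde Z$ be its weight, and set $M_t=Z^\pi_{\theta_n}\tilde Z_t\,g(\tilde R_t)$, with $M=0$ if $\theta_n=\infty$. Since $g$ is superharmonic, the Markov property makes $M$ a non-negative right-continuous $(\mathcal F_{\theta_n+t})$-supermartingale with $E_x[M_0]\leq a_n$.

Let $\tau=\theta_{n+1}-\theta_n$, with $\tau=\infty$ if $\theta_{n+1}=\infty$. This is an $(\mathcal F_{\theta_n+t})$-stopping time. By pathwise uniqueness, the controlled surplus follows $\tilde R$ until the next payment. So on $\{\tau<\infty\}$ we have, by \eqref{pay},
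\[
M_\tau=Z^\pi_{\theta_{n+1}}\,g(U^\pi_{\theta_{n+1}}+d_{n+1})\geq Z^\pi_{\theta_{n+1}}\big(g(U^\pi_{\theta_{n+1}})+d_{n+1}-\beta\big).
\]
Optional stopping gives $E_x[M_\tau\ind{\tau<\infty}]\leq a_n$, which proves \eqref{step}.
\end{proof}

\section{Optimal impulse strategy}\label{sec4}

Let $c_1\geq0$ and $c_2>c_1+\beta$. The strategy $\pi_{(c_1,c_2)}$ waits until $k_{c_2}^+$, pays the surplus down to $c_1$, and starts afresh. The gaps between payments are positive, independent and identically distributed, so the payment times tend to infinity and the strategy is admissible. Write $V_{(c_1,c_2)}$ for its value, and put
\[
H(c_1,c_2)=\frac{\vartheta(c_2)-\vartheta(c_1)}{c_2-c_1-\beta}>0 .
\]
Let $C^*$ be the set of minimizers of $H$ over $\{(c_1,c_2):c_1\geq0,\ c_2>c_1+\beta\}$.

\subsection{Value of the strategy $\pi_{(c_1,c_2)}$}

\begin{proposition}\label{value}
For $c_1\geq0$, $c_2>c_1+\beta$ and $x\geq-l$,
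\begin{equation}\label{V}
V_{(c_1,c_2)}(x)=\frac{\vartheta(x\wedge c_2)}{H(c_1,c_2)}+(x-c_2)^+ .
\end{equation}
\end{proposition}

\begin{proof}
Let $x\leq c_2$. There are no positive jumps, so every payment equals $c_2-c_1$. Propositions \ref{weight} and \ref{exit} and the strong Markov property give
\[
V_{(c_1,c_2)}(x)=(c_2-c_1-\beta)\,\frac{\vartheta(x)}{\vartheta(c_2)}\sum_{n\geq0}\Big(\frac{\vartheta(c_1)}{\vartheta(c_2)}\Big)^n=\frac{\vartheta(x)}{H(c_1,c_2)} .
\]
For $x>c_2$ the value is $x-c_1-\beta+\vartheta(c_1)/H(c_1,c_2)$, which equals \eqref{V} by the definition of $H$.
\end{proof}

\subsection{Optimality of the strategy $\pi_{(c_1^*,c_2^*)}$}

\begin{theorem}\label{main}
Let $(c_1^*,c_2^*)\in C^*$.
\begin{enumerate}[label=(\roman*)]
\item $V_{(c_1^*,c_2^*)}=V_*$ on $[-l,c_2^*]$.
\item If $\vartheta$ is convex on $[c_2^*,\infty)$, then $V_{(c_1^*,c_2^*)}=V_*$ on $[-l,\infty)$. That is, $\pi_{(c_1^*,c_2^*)}$ is optimal for problem \eqref{problem}.
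\end{enumerate}
\end{theorem}

\begin{proof}
Write $c=c_2^*$, $f=\vartheta/H(c_1^*,c_2^*)$ and $v=V_{(c_1^*,c_2^*)}$. By Proposition \ref{value},
\begin{equation}\label{vf}
v(x)-x=f(x\wedge c)-(x\wedge c).
\end{equation}

(i) The function $f$ satisfies \eqref{pay}. For $x-y>\beta$ this is the inequality $H(y,x)\geq H(c_1^*,c_2^*)$, and otherwise it holds because $f$ is increasing. Lemmas \ref{super} and \ref{verify} give
\[
v\leq V_*\leq f\qquad\text{on }[-l,\infty).
\]
Since $v=f$ on $[-l,c]$, this proves (i).

(ii) By \eqref{vf}, inequality \eqref{pay} for $v$ at $(x,y)$ is inequality \eqref{pay} for $f$ at $(x\wedge c,y\wedge c)$. By Lemma \ref{verify}, it remains to show that $v$ is superharmonic. Fix $a\geq-l$. We claim that there are $s\geq1$ and $k\geq0$ such that
\begin{equation}\label{touch}
v\leq f/s+k\quad\text{on }[-l,\infty),\qquad\text{with equality at }a .
\end{equation}
If $a\leq c$, take $s=1$ and $k=0$. If $a>c$, let $s$ be the right derivative of $f$ at $a$. By convexity,
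\[
s\geq\frac{f(a)-f(c)}{a-c}\geq\frac{v(a)-v(c)}{a-c}=1 .
\]
On $[-l,c]$ the function $v-f/s$ equals $(1-1/s)f$, so it is non-negative and non-decreasing. On $[c,\infty)$ it is concave, and its right derivative vanishes at $a$. Its maximum $k$ over $[-l,\infty)$ is therefore non-negative and attained at $a$. This proves \eqref{touch}.

Now \eqref{touch}, Lemma \ref{super} and the bound $Z_t\leq1$ give
\[
E_a[Z_t\,v(R_t)]\leq\frac1s\,E_a[Z_t\,f(R_t)]+k\leq\frac{f(a)}{s}+k=v(a).\qedhere
\]
\end{proof}

\begin{remark}
Theorem 4.6 of \cite{GLH} assumes that $(c_1^*,c_2^*)\in C^*$, that $\vartheta$ is sufficiently smooth, and that $\vartheta'$ is non-decreasing on $[c_2^*,\infty)$. In the bounded variation case it omits the point $b$ from the last condition and requires $c_2^*\neq b$. A continuous function whose derivative exists and is non-decreasing outside a finite set is convex. Hence part (ii) contains that theorem. It does not need the smoothness assumption, the restriction $c_2^*\neq b$, or the loading condition $\psi'(0+)\geq\delta$ of \cite{GLH}. For SNLPs with classical ruin, a counterpart of part (i) appears in \cite{APP}.
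\end{remark}

\section{Examples}\label{sec5}

In both examples $\vartheta$ is piecewise continuously differentiable, and we find $C^*$ as follows. Suppose that, for some $\lambda>0$, the set $\{x>0:\vartheta'(x)<\lambda\}$ is a bounded interval $(c_1,c_2)$, that $\vartheta'>\lambda$ almost everywhere on the rest of $(0,\infty)$, and that
\begin{equation}\label{area}
\int_{c_1}^{c_2}\big(1-\vartheta'(z)/\lambda\big)\dd z=\beta .
\end{equation}
Then $c_2-c_1>\beta$. Moreover $\int_y^x(1-\vartheta'(z)/\lambda)\dd z\leq\beta$ for all $x\geq y\geq0$, with equality only for $(y,x)=(c_1,c_2)$. For $x-y>\beta$ this inequality reads $H(y,x)\geq\lambda$. Thus $C^*=\{(c_1,c_2)\}$.

\subsection{Refracted Brownian risk model}

Let $X_t=x+\mu t+\sigma B_t$, where $B$ is a standard Brownian motion and $\sigma>0$, and let $q>0$. On $(0,\infty)$ the function $W^{(q)}$ solves $\frac{\sigma^2}{2}W''+\mu W'=qW$, with $W(0)=0$ and $W'(0+)=2/\sigma^2$. The same holds for $\mathbb W^{(q)}$ with $\mu-\delta$ in place of $\mu$. Differentiating \eqref{w} and \eqref{theta} shows that $\vartheta'$ is continuous on $[0,\infty)$ and that
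\[
\frac{\sigma^2}{2}\vartheta''(x)+(\mu-\delta\ind{x>b})\vartheta'(x)=q\vartheta(x),\qquad x>0,\ x\neq b .
\]
Also $\vartheta'(x)\geq W^{(q)\prime}(x+l)$, which is positive and tends to infinity. So $\vartheta''$ can only jump upwards at $b$, and $\vartheta'''=2q\vartheta'/\sigma^2>0$ wherever $\vartheta''$ vanishes. Hence there is $\varepsilon\in[0,\infty)$ such that $\vartheta'$ is strictly decreasing on $(0,\varepsilon)$ and strictly increasing on $(\varepsilon,\infty)$.

As $\lambda$ increases, $\int_0^\infty(1-\vartheta'(z)/\lambda)^+\dd z$ grows continuously from $0$ to $\infty$. So \eqref{area} holds for some $\lambda$, and then $c_2>\varepsilon$. Thus $C^*$ consists of one pair, and its strategy is optimal by Theorem \ref{main}(ii). This recovers the optimality result of \cite[Section 5.1]{GLH}.

\subsection{Cram\'er--Lundberg model with constant claims}

The convexity assumption in Theorem \ref{main}(ii) cannot simply be dropped. For the same phenomenon without transaction costs, see Azcue and Muler \cite{AM}.

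Let $X_t=x+t-N_t$, where $N$ is a Poisson process of rate $\eta=0.27$. Take $q=0.23$, $\delta=m=0$ and $l=0.01$. Then $\vartheta(x)=W(x+l)$, where $W=W^{(q)}$ has Laplace transform $1/(\lambda-\frac12+\eta e^{-\lambda})$. Hence $W(z)=e^{z/2}$ on $[0,1]$, and
\[
W'(z)=qW(z)+\eta\big(W(z)-W(z-1)\big),\qquad z>1 .
\]
We have $W'\geq1/2$ on $(0,1)$. As long as this bound persists beyond $1$, the equation gives $W'\geq qe^{1/2}+\eta/2>0.51$. By continuity, $W'>0.51$ on all of $(1,\infty)$.

Take $\lambda=\frac12e^{0.01}<0.51$. Then $(c_1,c_2)=(0,0.01)$, and we define $\beta$ by \eqref{area}, so that $C^*=\{(0,0.01)\}$. By \eqref{V}, the value $v$ of this strategy satisfies $v(0)=2e^{-0.005}$ and $v(x)=x+1.99$ for $x\geq0.01$.

Now start at $x=1$, pay nothing before time $t$, and then follow $\pi_{(0,0.01)}$. Counting only paths with at most one claim by time $t$, we earn at least
\[
e^{-t/2}\big(v(1+t)+\eta t\,v(t)\big).
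\]
At $t=0$ this expression equals $v(1)$, and its derivative is $1-v(1)/2+\eta v(0)>0.04$. Therefore $V_*(1)>v(1)$.

Here $\vartheta'$ has a single discontinuity in $(-l,\infty)$, so $\vartheta$ is sufficiently smooth in the sense of \cite[Lemma 3.7]{GLH}. Lemma 4.5 of \cite{GLH}, which asserts optimality under smoothness alone, therefore needs a further hypothesis, such as the monotonicity condition of Theorem 4.6 there.

\begin{thebibliography}{99}

\bibitem{APP}
{\sc F.~Avram, Z.~Palmowski, and M.~R. Pistorius}, {\em On Gerber--Shiu functions and optimal dividend distribution for a L\'evy risk process in the presence of a penalty function}, Ann. Appl. Probab., 25 (2015), pp.~1868--1935.

\bibitem{AM}
{\sc P.~Azcue and N.~Muler}, {\em Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model}, Math. Finance, 15 (2005), pp.~261--308.

\bibitem{C}
{\sc S.~Christensen}, {\em On the solution of general impulse control problems using superharmonic functions}, Stochastic Process. Appl., 124 (2014), pp.~709--729. arXiv:1304.3578.

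\bibitem{CK}
{\sc I.~Czarna and A.~Kaszubowski}, {\em Optimality of impulse control problem in refracted L\'evy model with Parisian ruin and transaction costs}, J. Optim. Theory Appl., 185 (2020), pp.~982--1007.

\bibitem{CR}
{\sc I.~Czarna and J.-F. Renaud}, {\em A note on Parisian ruin with an ultimate bankruptcy level for L\'evy insurance risk processes}, Statist. Probab. Lett., 113 (2016), pp.~54--61.

\bibitem{DW}
{\sc A.~Dassios and S.~Wu}, {\em Parisian ruin with exponential claims}, Working paper, LSE, London, 2008.

\bibitem{DK}
{\sc S.~Dayanik and I.~Karatzas}, {\em On the optimal stopping problem for one-dimensional diffusions}, Stochastic Process. Appl., 107 (2003), pp.~173--212.

\bibitem{dF}
{\sc B.~de Finetti}, {\em Su un'impostazione alternativa della teoria collettiva del rischio}, Transactions of the XVth International Congress of Actuaries, 2 (1957), pp.~433--443.

\bibitem{E}
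{\sc M.~Egami}, {\em A direct solution method for stochastic impulse control problems of one-dimensional diffusions}, SIAM J. Control Optim., 47 (2008), pp.~1191--1218.

\bibitem{FK}
{\sc E.~Frostig and A.~Keren-Pinhasik}, {\em Parisian ruin with Erlang delay and a lower bankruptcy barrier}, Methodol. Comput. Appl. Probab., 22 (2020), pp.~101--134.

\bibitem{GLH}
{\sc Z.~Gao, Y.~Lv, and J.~He}, {\em Optimal dividend control with transaction costs under exponential Parisian ruin for a refracted L\'evy risk model}, arXiv:2509.03068; accepted by Comm. Statist. Theory Methods.

\bibitem{K}
{\sc A.~E. Kyprianou}, {\em Fluctuations of L\'evy Processes with Applications}, 2nd ed., Springer, 2014.

\bibitem{KL}
{\sc A.~E. Kyprianou and R.~L. Loeffen}, {\em Refracted L\'evy processes}, Ann. Inst. Henri Poincar\'e Probab. Stat., 46 (2010), pp.~24--44. arXiv:0801.4655.

\bibitem{LRZ11}
{\sc D.~Landriault, J.-F. Renaud, and X.~Zhou}, {\em Occupation times of spectrally negative L\'evy processes with applications}, Stochastic Process. Appl., 121 (2011), pp.~2629--2641.

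\bibitem{LRZ14}
{\sc D.~Landriault, J.-F. Renaud, and X.~Zhou}, {\em An insurance risk model with Parisian implementation delays}, Methodol. Comput. Appl. Probab., 16 (2014), pp.~583--607.

\bibitem{LP}
{\sc B.~Li and Z.~Palmowski}, {\em Fluctuations of Omega-killed spectrally negative L\'evy processes}, Stochastic Process. Appl., 128 (2018), pp.~3273--3299.

\bibitem{LZ}
{\sc B.~Li and X.~Zhou}, {\em On weighted occupation times for refracted spectrally negative L\'evy processes}, J. Math. Anal. Appl., 466 (2018), pp.~215--237. arXiv:1703.05952.

\bibitem{L08}
{\sc R.~L. Loeffen}, {\em On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative L\'evy processes}, Ann. Appl. Probab., 18 (2008), pp.~1669--1680.

\bibitem{L09}
{\sc R.~L. Loeffen}, {\em An optimal dividends problem with transaction costs for spectrally negative L\'evy processes}, Insurance Math. Econom., 45 (2009), pp.~41--48.

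\bibitem{M25}
{\sc D.~Mata}, {\em Impulse control in a spectrally negative L\'evy model with a level-dependent intensity of bankruptcy}, arXiv:2508.21133.

\bibitem{R24}
{\sc J.-F. Renaud}, {\em A note on the optimal dividends problem with transaction costs in a spectrally negative L\'evy model with Parisian ruin}, Statist. Probab. Lett., 206 (2024), 109978.

\end{thebibliography}

\appendix
\section{Remaining proofs}

\subsection{Proof of Proposition \ref{weight}}\label{A1}

\begin{proof}
Condition on $\mathcal F_\infty$ and suppose that $\theta_n<\infty$. Let $\ell_1,\ell_2,\dots$ be the lengths of the negative excursions before $\theta_n$. The conditional probability that none of them outlasts its clock is
\[
\prod_ie^{-m\ell_i}=\exp\Big(-m\int_0^{\theta_n}\ind{U^\pi_s<0}\dd s\Big).
\]
Also $\theta_n\neq k^\pi_{-l}$, because $U^\pi$ is right-continuous and $U^\pi_{\theta_n}\geq0$. So the $n$th term in \eqref{problem} has conditional expectation $Z^\pi_{\theta_n}(d_n-\beta)$. All terms are non-negative, and we may sum over $n$.
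\end{proof}

\subsection{Proof of Proposition \ref{exit}}\label{A2}

\begin{proof}
First let $c>b$. Write $\kappa=k_c^+$, $u(x)=E_x[Z_\kappa]$ and $L_t=m\int_0^t\ind{R_s<0}\dd s$. Multiply the identity
\[
1-e^{-L_\kappa}=\int_0^\kappa e^{-(L_\kappa-L_t)}\dd L_t
\]
by $e^{-q\kappa}\ind{\kappa<k_{-l}^-}$ and take expectations. By \eqref{exit0} and the Markov property at time $t$,
\[
\frac{w(x;-l)}{w(c;-l)}-u(x)=m\,E_x\Big[\int_0^{\kappa\wedge k_{-l}^-}e^{-qt}\ind{R_t<0}\,u(R_t)\dd t\Big].
\]
Evaluate the right side by \eqref{resolvent}. It vanishes at $x=c$, so $u(c)=1$. Collecting the multiples of $w(x;-l)$ gives
\begin{equation}\label{volterra}
u(x)=K\,w(x;-l)+m\int_{-l}^0w(x;y)\,u(y)\dd y,\qquad -l\leq x\leq c,
\end{equation}
where $K$ does not depend on $x$.

For $x<0$ we have $w(x;y)=W^{(q)}(x-y)$, which vanishes for $y>x$. On $[-l,0)$, equation \eqref{volterra} is therefore a Volterra equation with bounded kernel. By Gronwall's inequality it has at most one bounded solution, and by \eqref{conv} the function $KW^{(q+m)}(x+l)$ is one. Substituting this function for $u$ in the integral in \eqref{volterra} and comparing with \eqref{theta}, we get $u=K\vartheta$ on $[-l,c]$. Since $u(c)=1$, we have $K=1/\vartheta(c)$.

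If $0\leq c\leq b$, choose $c'>b$. As $R$ has no positive jumps, the strong Markov property gives $E_x[Z_{k_{c'}^+}]=E_x[Z_{k_c^+}]\,E_c[Z_{k_{c'}^+}]$. The result follows from the first case by division.
\end{proof}

\end{document}
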